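\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Computation of Gaussian Likelihoods for Stationary Markov Random Fields in Time Nearly Linear in the Perimeter of a Convex Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guinness and Ipsen (2015) evaluate the exact likelihood of a stationary Gaussian Markov random field on $\Z^2$ by factoring a dense matrix for the boundary and a sparse matrix for the interior. For $n$ observations on a square, this takes order $n^{3/2}$ operations. We prove that on a convex window neither factorization is needed. Once a few parameter-free lagged products of the data have been summed, a randomized algorithm evaluates the loglikelihood to accuracy $\eps$ in $m\,\mathrm{polylog}(m\chi/\eps)$ operations of real arithmetic. Here $m$ is the perimeter, of order $\sqrt n$ for a square, and $\chi$ is the ratio of the largest to the smallest value of the spectral density. The result covers every model with a fixed neighborhood radius and a bounded spectral density, including oscillating and strongly anisotropic models. Missing values and a nugget are allowed. In that case $m$ also counts the missing values, and the cost is polynomial in the normalized nugget and in a bound on the conditional covariance of the missing values. The proof rests on a theorem about edge effects: the exact edge correction to the precision matrix has polylogarithmic numerical rank across any line that does not run along the boundary. On every nonconvex polygon, this rank bound fails for some model.
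\end{abstract}

\section{Introduction}

Satellite images, field trials and climate models produce data on regular grids, and Gaussian Markov random fields (GMRFs) are a standard way to describe their spatial dependence. A mean-zero stationary GMRF $Z(x)$, $x\in\Z^2$, with neighborhood radius $r\ge1$ has covariances
\[
K(h)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{e^{i\omega\cdot h}}{q(\omega)}\,d\omega,
\qquad q(\omega)=\sum_{|h|\le r}\eta(h)e^{i\omega\cdot h},
\]
where $\eta$ is real and even and $|h|$ is Euclidean length. We assume that the spectral density $1/q$ is bounded, and we rescale the data so that
\begin{equation}\label{norm}
1/\chi\le q\le1,\qquad \chi\ge2 .
\end{equation}
Strong spatial correlation corresponds to large $\chi$. We observe $Z$ plus independent noise of variance $\sigma^2\ge0$, the nugget, at $n$ sites. If $\Sigma$ is the covariance matrix of $Z$ at those sites, the loglikelihood of the data $y$ is
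\[
L=-\frac n2\log(2\pi)-\frac12\log\det(\Sigma+\sigma^2I)-\frac12\,y'(\Sigma+\sigma^2I)^{-1}y .
\]

The entries of $\Sigma^{-1}$ are given by $\eta$ except on a dense block, which belongs to the observations that have an unobserved neighbor. Ignoring such edge effects biases parameter estimates (Guyon, 1982). The usual remedies are to adjust the block approximately (Besag and Kooperberg, 1995) or to enlarge the grid (Lindgren et al., 2011; Khristenko et al., 2019). Guinness and Ipsen (2015), extending a method of Rue and Held (2005), treat the block exactly and show by simulation that doing so matters when the correlation is strong. Their cost is cubic in the order $m_n$ of the block, plus a sparse factorization, which takes order $n^{3/2}$ operations on a square (George, 1973). They identify the size of $m_n$ as the limit of the approach, particularly when missing values are scattered over the grid.

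Faster methods give up either accuracy or generality. Stochastic trace estimators (Han et al., 2015) have costs polynomial in $\chi$ and $1/\eps$, where $\eps$ is the error. Sch\"afer et al.\ (2021) obtain high accuracy in nearly linear time for Green's functions of elliptic operators, and Gillman and Martinsson (2010) solve the discrete Laplace equation by working on the boundary alone. Both use the smoothness of elliptic Green's functions away from the diagonal. A general GMRF lacks this property, because $q$ may be nearly zero along entire curves. Geoga (2024) obtains nearly linear likelihoods for time series and notes that his approach would not give a fast determinant on grids of higher dimension.

This paper shows that, on a convex window, the work that depends on the parameters is nearly linear in the perimeter for every planar GMRF of fixed radius. For complete data on a square with no nugget, one pass through the data costs $O(n)$, and each likelihood evaluation then costs $\sqrt n\,\mathrm{polylog}(n\chi/\eps)$. This is less than the order $n^{3/2}$ cost of the sparse factorization used for the approximate likelihoods. Missing values and a nugget are covered under the quantitative conditions of Theorem \ref{main}. To our knowledge, no bound of this kind was known for general GMRFs, even on rectangles.

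The main new ingredient is a rank bound for the edge correction that holds for all models and all convex windows. Its closest precursors concern the Helmholtz equation. Martinsson and Rokhlin (2007) proved that its Green's function has low rank along a strip. Engquist and Ying (2011) and B\'elanger-Rioux and Demanet (2015) proved compressibility results for a half-plane, and the latter observed that exterior boundary operators are much simpler than interior ones. Covering an exterior by overlapping half-planes is an idea of the matching method of Bonnet-Ben Dhia et al.\ (2018). Our algorithm also draws on boundary equations for lattices (Martinsson and Rodin, 2009), multilevel interpolation (Michielssen and Boag, 1996), recovery of hierarchical matrices from products (Lin et al., 2011), and compressed Newton iteration along a path of diagonal shifts (Pan, 2001; Hackbusch et al., 2008).

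Section \ref{methods} states the results and describes the calculation. Section \ref{application} applies them to the lattice Mat\'ern models, and Section \ref{discussion} discusses limitations. The proofs are in Appendix \ref{proofs}.

\section{Likelihood Calculations on the Boundary}\label{methods}

Let $A$ be convolution with $\eta$ on $\ell^2(\Z^2)$, so that $K=A^{-1}$ is the covariance operator. We write $A_{UV}$ or $A[U,V]$ for a submatrix. Matrix norms are spectral norms, and $\rank_\delta F$ is the least rank of a matrix within $\delta$ of $F$. The letter $C$ denotes absolute constants, and $\poly(\Lambda)$ denotes a quantity at most $C\Lambda^C$. An operation is an arithmetic step, comparison or elementary function on real numbers, or a standard normal draw.

Let $\Omega\subset\R^2$ be compact and convex, and let $D=\Omega\cap\Z^2$ be the window. A set $M\subset D$ is missing, and $O=D\setminus M$ is observed. Put
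\[
m=2+\mathrm{perimeter}(\Omega)+|M|.
\]

\vskip8pt
\noindent{\bf Definition}: The {\it boundary layer} $B$ consists of the sites of $D$ within distance $r$ of $E=\Z^2\setminus D$. With $Q=(K_{DD})^{-1}$, the {\it edge correction} is $S=A_{DD}-Q$.
\vskip8pt

The block inverse formula gives the following version of Lemma 1 of Guinness and Ipsen (2015).

\begin{lemma}\label{schur}
If $U\subset\Z^2$ has complement $V$, then $(K_{UU})^{-1}=A_{UU}-A_{UV}A_{VV}^{-1}A_{VU}$, and this operator has spectrum in $[1/\chi,1]$. In particular, $S=A_{DE}A_{EE}^{-1}A_{ED}$ vanishes outside $B\times B$.
\end{lemma}

Although $S$ is generally dense on $B$, it contains little information about distant pairs of sites. For a line $\ell$, let $D^+$ and $D^-$ be the parts of $D$ on its two sides, with sites on $\ell$ assigned to either part. Let $\lambda(\ell)$ be the length of $\{x\in\ell:\dist(x,\partial\Omega)\le2r\}$. This length is $O(r)$ when $\ell$ crosses the boundary at angles bounded away from zero.

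\begin{theorem}\label{screen}
For every model satisfying \eqref{norm}, every convex window, every line $\ell$ and $0<\delta<1/2$,
\[
\rank_\delta S[D^-,D^+]\le\poly\big(r+\log(\chi/\delta)\big)+Cr\lambda(\ell).
\]
\end{theorem}

The bound involves neither the size of the window nor the smoothness of its boundary. Informally, dependence in a GMRF can be carried a long way only in straight lines, and a line that leaves a convex window does not return. The second part of this explanation is essential.

\begin{proposition}\label{nonconvex}
Let $\Omega_0$ be a simple polygon that is not convex, and let $\Omega=N\Omega_0$. There are $r$ and $c>0$ such that, for all large $N$, some model of radius $r$ with $\chi=4N^2$ and some line with $\lambda(\ell)\le1/c$ have $\rank_{c/N}S[D^-,D^+]\ge cN$.
\end{proposition}

We now turn to the likelihood. Extend $y$ by zero outside $O$, and define the lag sums $c(h)=\sum_xy(x)y(x+h)$. Each costs $O(n)$ operations on gridded data and does not depend on the parameters. Split the missing sites into $M_1=M\cap B$ and $M_2=M\setminus B$, and let $\gamma\ge1$ satisfy
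\begin{equation}\label{gap}
A[M_2,M_2]\succeq\gamma^{-1}I .
\end{equation}
Thus $\gamma$ bounds the conditional covariance of $Z$ on $M_2$ given all other lattice values. We take $\gamma=1$ if $M_2$ is empty. No condition is placed on $M_1$.

\begin{theorem}\label{main}
Assume \eqref{norm} and \eqref{gap}, let $\Omega$ be convex, and let $0<\eps<1/2$. Put $\rho=r$ if $\sigma=0$, and $\rho=r\lceil(1+\sigma^2)\log(4n/\eps)\rceil$ otherwise. Suppose we are given $\eta,\sigma^2,\chi,\gamma$, the endpoints of the rows of $D$, the set $M$, the lag sums for $|h|\le\rho$, and the observations within distance $\rho$ of $\Z^2\setminus O$. Then a randomized algorithm using
\[
m\cdot\poly\big(r+\gamma+\sigma^2+\log(m\chi/\eps)\big)
\]
operations returns $\widehat L$ such that $|\widehat L-L|\le\eps(1+\|y\|^2)$ with probability at least $1-\eps$.
\end{theorem}

Since $\eps$ enters only through its logarithm, the factor $1+\|y\|^2$ can be removed at little cost. The nugget is handled by enlarging the radius, so we describe the calculation for $\sigma=0$. It uses the shifted models $q+t$. For $\re t\ge0$, put
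\[
K_t=(A+tI)^{-1},\qquad S_t=A_{DE}(A_{EE}+tI)^{-1}A_{ED},\qquad Q_t=A_{DD}+tI-S_t,
\]
so that $Q_t$ is the inverse of $K_t[D,D]$. Also put
\[
R=Q[M_1,M_1]-A[M_1,M_2]\,A[M_2,M_2]^{-1}A[M_2,M_1].
\]

\begin{proposition}\label{identities}
With $w=(Qy)_M$,
\begin{align*}
(a)\quad&\log\det\Sigma=\log\det K_{DD}+\log\det A[M_2,M_2]+\log\det R,\\
(b)\quad&\log\det K_{DD}=\int_0^\infty\Big\{\tr\big(Q_t\,K_t^2[D,D]\big)-\frac{|D|}{1+t}\Big\}\,dt,\\
(c)\quad&y_O'\Sigma^{-1}y_O=\sum_{|h|\le r}\eta(h)c(h)-y_B'S_{BB}\,y_B-w'Q_{MM}^{-1}w .
\end{align*}
\end{proposition}

By stationarity, the interior of the window enters the trace in (b) only through the counts $|D\cap(D+h)|$ for $|h|\le r$. It therefore suffices to know $S_t$. This matrix is negligible for large $t$, and we follow it down toward $t=0$. At each step we extrapolate from earlier values of $t$, correct the result by Newton's method for a matrix inverse, and compress it using Theorem \ref{screen}. The Newton error stays on $B\times B$, so no step visits the interior.

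\subsection{Kriging}

When $\sigma=0$, the conditional expectation of the missing values is $-Q_{MM}^{-1}w$. The algorithm forms this vector in order to evaluate (c). It therefore also returns the kriging predictions on $M$, with error at most $\eps\|y\|$, within the bound of Theorem \ref{main}.

\section{Application to Lattice Mat\'ern Models}\label{application}

After normalization, the models of Lindgren et al.\ (2011) studied by Guinness and Ipsen (2015) have
\[
q(\omega)=\Big(\frac{\kappa^2+g(\omega)}{\kappa^2+8}\Big)^{\nu+1},\qquad g(\omega)=4-2\cos\omega_1-2\cos\omega_2,
\]
with $\kappa>0$ and integer $\nu\ge0$. We may take $r=\nu+1$ and $\chi=(2+8/\kappa^2)^{\nu+1}$, so the range $1/\kappa$ enters the cost only logarithmically.

Suppose that no row of $D$ contains $k$ consecutive missing sites. If $u$ is a unit vector supported on $M$, its horizontal differences have sum of squares at least $4\sin^2(\pi/2k)\ge4/k^2$. Since $q\ge(g/8)^{\nu+1}$, Jensen's inequality gives $u'Au\ge(2k^2)^{-\nu-1}$. Hence \eqref{gap} holds with $\gamma=(2k^2)^{\nu+1}$ for every $\kappa$.

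If sites are missing independently with any fixed probability less than one, then $k=O(\log|D|)$ with probability tending to one. For fixed $\nu$ and bounded normalized nugget, the likelihood on a convex window then costs $m$ times a polylogarithmic factor. This is the case of scattered missing values, in which the dense block has order comparable to $n$.

\section{Discussion}\label{discussion}

On a convex window, the exact treatment of edge effects is what makes a fast algorithm possible. The correction $S$ involves only the exterior of the window, whose structure is simple for every GMRF. Conditioning on the boundary instead leads to a factorization of the interior, which the present method avoids.

The results are theoretical. We have not implemented the algorithm, analyzed rounding errors, or optimized the exponents of the logarithms, which are large. The cost is polynomial in $\gamma$ and $\sigma^2$, so large gaps and very noisy data are not handled efficiently. In particular, an irregular region such as the Red Sea can be embedded in its convex hull only at the price of larger $m$ and $\gamma$. Proposition \ref{nonconvex} shows that the rank bound does not extend to all windows, but it does not exclude other fast algorithms. Our arguments are restricted to two dimensions.

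\appendix
\section{Proofs}\label{proofs}

\subsection{Covariances along a strip}

\begin{lemma}\label{waves}
Let $0<\delta<1/2$ and $\Lambda=r+\log(\chi/\delta)$. There are $O(\Lambda^4)$ pairs of functions $a_j(s)\in\mathbb C$ and $\zeta_j(s)\in\mathbb C^2$, analytic on $|s|\le3$, such that
\[
\Big|K(h)-\sum_j\int_{-1}^1a_j(s)e^{\zeta_j(s)\cdot h}\,ds\Big|\le\delta\qquad\text{whenever }h_2\ge0 .
\]
They satisfy $|a_j|\le e^{C\Lambda^3}$ and $|\zeta_j|\le C\Lambda$. On $[-1,1]$ we have $\re\zeta_{j,1}=0$ and $\re\zeta_{j,2}\le0$, and the functions can be evaluated there to accuracy $2^{-k}$ in $\poly(\Lambda+k)$ operations.
\end{lemma}

\begin{proof}
Put $d=r+1$ and $\tau=\delta/(12\chi^2)$. For $0<a\le\tau$, let
\[
\tilde q(\omega,z)=\sum_h\eta(h)e^{i\omega h_1}z^{h_2}+\tau(z^d+z^{-d})+a,\qquad P(\omega,z)=z^d\tilde q(\omega,z).
\]
For real $\omega$ and $|z|=1$, we have $\tilde q\ge1/(2\chi)$, and $1/\tilde q$ is within $\delta/2$ of $1/q$. As a polynomial in $z$, $P$ has degree $2d$, and its first and last coefficients equal $\tau$. Let $z_i$ be its roots and $G(\omega)=\prod_iP_z(\omega,z_i)$. This is a constant multiple of the resultant of $P$ and $P_z$, hence a Laurent polynomial in $e^{i\omega}$ of degree $O(r^2)$.

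We first choose $a$ so that $G$ is not too small. At $\omega=0$, the polynomial $P_1=z^{d+1}\tilde q_z$ does not depend on $a$, and its first and last coefficients are $\pm d\tau$. Let $c_1,\dots,c_{2d}$ be its roots. Since $P_z(z_i)=P_1(z_i)/z_i$ and $\prod|z_i|=\prod|c_k|=1$,
\[
|G(0)|=(d\tau)^{2d}\prod_{i,k}|z_i-c_k|=d^{2d}\prod_k|\tilde q(0,c_k)| .
\]
Each factor has the form $|v_k+a|$, with $v_k$ independent of $a$. One of the $2d+1$ values $a=j\tau/(2d+1)$ makes every factor at least $\tau/(4d+2)$. Choosing the value that maximizes $|G(0)|$ gives $|G(0)|\ge(\tau/6)^{2d}$.

Divide $[-\pi,\pi]$ into 128 equal intervals. Bisect an interval $I$ with midpoint $\omega_0$ whenever the Laurent polynomial $G$ has a zero within $8|I|$ of $e^{i\omega_0}$. If such an interval is shorter than $\delta/(C\chi r^2)$, discard it instead. Only $O(r^2)$ intervals are bisected or discarded at each level. Thus $O(\Lambda^3)$ intervals remain, and the discarded ones contribute at most $\delta/2$ to the integral.

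Fix a remaining interval and write $\omega=\omega_0+s|I|/2$. For complex $|s|\le4$, the point $e^{i\omega}$ is at least $|I|$ away from each zero $\xi$ of $G$. Hence $|e^{i\omega}-\xi|/|1-\xi|\ge|I|/4$, and factoring $G$ gives $|G(\omega)|\ge e^{-C\Lambda^3}$. The roots $z_i$ are therefore simple and analytic on this disc. Cauchy's root bound gives $\big|\log|z_i|\big|\le C\Lambda$, so each $|P_z(z_i)|$ is at most $e^{C\Lambda^2}$. The lower bound on their product shows that each is at least $e^{-C\Lambda^3}$. By the Borel--Carath\'eodory inequality, a branch of $\log z_i$ is $O(\Lambda)$ on $|s|\le3$.

No root meets the unit circle for real $\omega$. For $h_2\ge0$, the residue theorem gives
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega_2h_2}}{\tilde q(\omega,e^{i\omega_2})}\,d\omega_2=\sum_{|z_i|<1}\frac{z_i^{h_2+d-1}}{P_z(\omega,z_i)} .
\]
We take $\zeta_j=(i\omega,\log z_i)$ and $a_j=|I|z_i^{d-1}/(4\pi P_z(\omega,z_i))$.

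The Schur--Cohn test decides each bisection in $\poly(r)$ operations. The roots at $s=0$ can be found to $k'$ digits in $\poly(\Lambda+k')$ operations (Renegar, 1987). The first $O(k+\Lambda^3)$ Taylor coefficients of $z_i$, and then of $a_j$ and $\zeta_j$, follow recursively from $P(\omega,z_i(\omega))=0$. By the bounds above, each step magnifies errors by at most $e^{\poly(\Lambda+k)}$, so $k'=\poly(\Lambda+k)$ suffices.
\end{proof}

\begin{lemma}\label{strip}
Let $J$ be the set of lattice points in a strip of width $2r$ with any direction $v$, $|v|=1$. Let a line perpendicular to $v$ cut $J$ into $J^+$ and $J^-$. Then $\rank_\delta K[J^+,J^-]\le\poly(\Lambda)$, where $\Lambda=r+\log(\chi/\delta)$.
\end{lemma}

\begin{proof}
By interchanging coordinates and transposing, we may assume that $v_2\ge|v_1|$ and that $v$ points toward $J^+$. We have $K=\sum_{j\ge0}(I-A)^j$, where the $j$th term has range $jr$ and norm at most $(1-1/\chi)^j$. Setting to zero the rows and columns farther than $T_*=r\lceil\chi\log(4\chi/\delta)\rceil$ from the cut therefore changes the block by at most $\delta/2$. Only $O(rT_*)$ rows and columns remain, so entrywise accuracy $e^{-C\Lambda}$ is enough.

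Remove the corner in which both sites are within $2r$ of the cut, which has rank $O(r^2)$. Split the rest according to the dyadic size of the larger distance to the cut. This gives $O(\Lambda)$ rectangular blocks, on each of which the lag is
\[
h=tv+t'v^\perp,\qquad T\le t\le4T,\qquad|t'|\le2r,
\]
for some $T\in[2r,T_*]$. Here $h_2\ge0$, so Lemma \ref{waves} applies. A function $e^{ct}$ times a polynomial of degree $k$ in $(t,t')$ defines a matrix of rank $O(k^2)$. It suffices to approximate each integral in Lemma \ref{waves} by $\poly(\Lambda)$ such functions with $k=\poly(\Lambda)$. Expanding $\exp(t'\zeta_j\cdot v^\perp)$ in powers of $t'$ reduces this to approximating
\[
\int_{-1}^1b(s)e^{t\phi(s)}\,ds,\qquad\phi=\zeta_j\cdot v,
\]
to accuracy $e^{-\poly(\Lambda)}$. Here $|b|\le e^{\poly(\Lambda)}$ on $|s|\le3$, and $\re\phi\le0$ on $[-1,1]$.

Replace $\phi$ by its Taylor polynomial of degree $d=\poly(\Lambda)$. The resulting error is negligible, and now $\re t\phi\le1$ on $[-1,1]$. If $\phi$ is constant, we are done. Otherwise, bisect until the midpoint of each interval $I$ is at least $4d|I|$ from all zeros of $\phi'$. Discard intervals that still fail this test at length $e^{-\poly(\Lambda)}$. Only $O(d^2)$ intervals fail at each level, so $\poly(\Lambda)$ remain and the discarded part is negligible.

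Rescale a remaining interval to $[-1/2,1/2]$, and put $\mu=|\phi'(0)|$. Factoring $\phi'$ shows that $\mu/2\le|\phi'|\le2\mu$ on the unit disc. Let $\beta$ bound $|b|$ there, and let $k=\poly(\Lambda)$ be large.

If $T\mu<8k$, then $|t(\phi(s)-\phi(0))|\le32k$ on the interval. The exponential series shows that the integral is within $C\beta2^{-k}$ of $e^{t\phi(0)}$ times a polynomial of degree $O(k)$.

If $T\mu\ge8k$, put $b_0=b$ and $b_{j+1}=-(b_j/\phi')'$. Integration by parts gives
\[
\int be^{t\phi}=\sum_{j<k}t^{-j-1}\Big[\frac{b_je^{t\phi}}{\phi'}\Big]_{-1/2}^{1/2}+t^{-k}\int b_ke^{t\phi}.
\]
Cauchy's estimate on the discs of radii $1-j/(2k)$ gives $|b_j|\le\beta(4k/\mu)^j\le\beta(T/2)^j$. The last term is thus at most $e\beta2^{-k}$. The others have the form $e^{t\phi(\pm1/2)}(T/t)^{j+1}$, with coefficients at most $\beta$. On $[T,4T]$, each power $(T/t)^{j+1}$ is within $2^{-k}$ of its Taylor polynomial of degree $O(k)$ about $5T/2$.
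\end{proof}

\subsection{The edge correction}

\begin{proof}[Proof of Theorem \ref{screen}]
Throughout, ``low rank'' means that $\rank_\delta\le\poly(r+\log(\chi/\delta))$ for every $\delta$. This property survives multiplication by operators of norm $\poly(\chi)$.

{\it Step 1: a half-plane.} Let $\phi$ be an affine function with unit gradient. Consider the lattice sets
\[
H=\{\phi>r\},\qquad U=\{0<\phi\le r\},\qquad J=\{-r<\phi\le r\},
\]
and put $S^H=A_{UH}A_{HH}^{-1}A_{HU}$. We claim that $S^H$ has low rank across any cut perpendicular to the strip. The two half-planes that make up the complement of $J$ are not coupled by $A$, and the one with $\phi\le-r$ is not coupled to $U$. By Lemma \ref{schur}, $S^H=A_{UU}-N_{UU}$, where $N=(K_{JJ})^{-1}$. The block of $A_{UU}$ across the cut has rank $O(r^2)$. Moreover,
\[
N[J^+,J^-]=-K[J^+,J^+]^{-1}K[J^+,J^-]\,N[J^-,J^-],
\]
and the outer factors have norm at most one. The claim follows from Lemma \ref{strip}.

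{\it Step 2: two supporting half-planes.} We may assume that $\ell$ meets $\Omega$. Then $\lambda=\lambda(\ell)\ge4r$. Let $a$ and $b$ be the two points of $\ell$ at distance $r$ from $\Omega$, and let $e$ be the unit vector from $a$ toward $b$. Let $a^*$ be the point of $\Omega$ nearest to $a$, and put
\[
\nu_a=(a-a^*)/r,\qquad\phi_a(x)=(x-a^*)\cdot\nu_a .
\]
Define $\nu_b$ and $\phi_b$ in the same way, and let $H_a,U_a,H_b,U_b$ be the sets of Step 1. Both functions are nonpositive on $\Omega$. Along $\ell$, the function $\phi_a$ falls from $r$ at $a$ to at most zero within distance $\lambda$, and similarly for $\phi_b$. Hence
\begin{equation}\label{angle}
\nu_a\cdot e\le-r/\lambda,\qquad\nu_b\cdot e\ge r/\lambda .
\end{equation}

Choose a nonzero vector $d$ with $d\cdot\nu_a\le0$ and $d\cdot\nu_b\le0$. By \eqref{angle}, it is not parallel to $\ell$. Let $\psi$ be signed distance from $\ell$, decreasing in the direction $d$. Since $S$ is symmetric, we may label the sides so that $\psi\le0$ on $D^-$. The ray in direction $d$ from a point of $\ell\cap\Omega$ misses both $\{\phi_a>0\}$ and $\{\phi_b>0\}$, and it separates $a$ from $b$ within $\{\psi\le0\}$. By convexity,
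\begin{equation}\label{disjoint}
\{\phi_a>0\}\cap\{\phi_b>0\}\cap\{\psi\le0\}=\emptyset .
\end{equation}

{\it Step 3: a larger window.} Define the lattice sets
\[
W=\{\psi\le0,\ \phi_a\le r,\ \phi_b\le r\},\qquad\bar D=D\cup W,\qquad T=W\setminus D,
\]
together with $X=D\cap\{\psi>r\}$ and $V=D\cap\{\psi\le-r\}$. Put $\bar Q=K[\bar D,\bar D]^{-1}$. For $f$ supported on $X$, let $u=K\bar Qf$, with $\bar Qf$ extended by zero. Then $\|u\|\le\chi\|f\|$ and $u=f$ on $\bar D$, so $u=0$ on $W$. Also $Au=\bar Qf$ vanishes on $H_a$. Solving for $u$ on $H_a$ gives
\[
A[U_a,H_a]\,u_{H_a}=-S^{H_a}u_{U_a}.
\]
By \eqref{disjoint}, $U_a\cap\{\psi\le0\}\subset W$, so $u$ vanishes on that set. The same statements hold for $b$.

Take $x\in W$ with $\psi(x)\le-r$. By \eqref{disjoint}, every site within $r$ of $x$ lies in exactly one of $W$, $H_a$ and $H_b$. Thus $(\bar Qf)(x)=(Au)(x)$ is zero unless $x\in U_a\cup U_b$. In particular, $\bar Q[V,X]=0$. The rows in $U_a$ are obtained by applying
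\[
-S^{H_a}\big[U_a\cap\{\psi\le-r\},\ U_a\cap\{\psi>0\}\big]
\]
to a restriction of $u$. The strip $U_a$ has width $r$, while $\psi$ differs by more than $r$ between these rows and columns. They are therefore separated by a cut perpendicular to the strip. Applying Step 1 to $a$ and $b$ shows that $\bar Q[T\cap\{\psi\le-r\},X]$ has low rank.

{\it Step 4: the remaining rows.} Let $x\in T$ with $-r<\psi(x)\le0$, and let $x'$ be its projection on $\ell$. If $x'\in[a,b]$, then $x'$ is within $r$ of $\partial\Omega$, because $x\notin\Omega$. Otherwise, the bounds $\phi_a(x'),\phi_b(x')\le2r$ and \eqref{angle} place $x'$ within $\lambda$ of $a$ or $b$. The set that defines $\lambda$ consists of at most two intervals, so there are $O(r\lambda)$ such sites $x$. Hence $\bar Q[T,X]$ is the sum of a low rank operator and one of rank $O(r\lambda)$.

Now $Q$ is the Schur complement obtained from $\bar Q$ by eliminating $T$. Since $A[V,X]=\bar Q[V,X]=0$,
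\[
S[V,X]=\bar Q[V,T]\,\bar Q[T,T]^{-1}\bar Q[T,X].
\]
The product of the first two factors has norm at most $\chi$. All other nonzero rows and columns of $S[D^-,D^+]$ belong to $B\cap\{|\psi|\le r\}$. These sites project to points within $2r$ of $\partial\Omega$, so there are $O(r\lambda)$ of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonconvex}]
Near a reflex vertex, the exterior of $\Omega$ is a wedge of angle less than $\pi$. Let $\ell$ pass through the vertex into the wedge and be parallel to no edge, so that $\lambda(\ell)$ is bounded as $N$ grows. Choose a primitive lattice vector $v$ whose direction crosses the wedge from one side to the other. Put $q=|1-\alpha e^{i\omega\cdot v}|^2/4$, with $\alpha=1-1/N$.

This field consists of independent first order autoregressions along the lattice lines in direction $v$. On at least $cN$ of these lines, two consecutive sites of $D$ lie on opposite sides of the wedge and are $k$ steps apart, with $2\le k\le N$. The corresponding entry of $S$ is
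\[
\frac{\alpha^k(1-\alpha^2)}{4(1-\alpha^{2k})}\ge\frac{\alpha^k}{4k}\ge\frac1{16N}.
\]
Entries between different lines vanish. These pairs therefore give a diagonal submatrix of $S[D^-,D^+]$ with the required singular values.
\end{proof}

\subsection{Compressed matrices}

From now on, $\Lambda=r+\gamma+\log(m\chi/\eps)$. Let $X$ be a set of sites of $D$ within $2r$ of $\partial\Omega$. Cover $X$ by a square of side $O(m)$, and subdivide it into dyadic boxes down to single sites. Two boxes at the same level are {\it close} if their indices differ by at most 4 in each coordinate. A {\it block} is a pair of boxes at the same level whose parents are close, and which are either not close or single sites. The blocks partition $X\times X$, and the indices of the two boxes in a block differ by at most 9.

A matrix is {\it compressed} with rank $k$ if each block is stored in factored form with rank at most $k$. Multiplication by such a matrix costs $km\poly(\Lambda)$ operations.

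Since $\partial\Omega$ is a union of four monotone arcs, its $2r$-neighborhood $\mathcal N$ meets any disc of radius $l$ in area $O(rl)$. Likewise, a box of side $l$ contains $O(rl/l')$ boxes of side $l'\le l$ that meet $X$.

Suppose that two boxes of side $l$ are not close and contain $x,x'\in X$. Then $|x-x'|>4l$. Every line through $z_0=(x+x')/2$ within angle $\pi/4$ of the perpendicular bisector separates the boxes. Integrating over the direction of a line through $z_0$ gives
\[
\int_0^\pi\lambda(\ell_\theta)\,d\theta=\int_{\mathcal N}\frac{dz}{|z-z_0|}\le Cr\log(m+r).
\]
Consequently,
\begin{equation}\label{goodline}
\text{the two boxes are separated by a line with }\lambda(\ell)\le Cr\log(m+r).
\end{equation}
By Theorem \ref{screen}, every block of $S$ has $\rank_\delta\le\poly(\Lambda+\log(1/\delta))$.

\begin{lemma}\label{product}
Let $\Lambda'=\Lambda+\log(1/\delta)$ and $t\ge0$. For a block with boxes of side $l$, we can multiply by a matrix within $\delta$ of that block of $K_t$, or of $K_t^2$, in $l\poly(\Lambda')$ operations. The same can be done for all of $X\times X$ in $m\poly(\Lambda')$ operations.
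\end{lemma}

\begin{proof}
The model $(q+t)/(1+t)$ satisfies \eqref{norm}, and $(K_t-K_{t+\tau})/\tau$ is within $\tau\chi^3$ of $K_t^2$. It is thus enough to treat $K$, with entrywise accuracy. By interchanging coordinates and using $K(-h)=K(h)$, we may assume that every row site $x$ is at least as high as every column site $x'$.

Fix one term $(a,\zeta)$ of Lemma \ref{waves}. Let $z$ be the lower left site of the row box and $z'$ the upper left site of the column box. Then
\[
e^{\zeta\cdot(x-x')}=e^{\zeta\cdot(x-z)}\,e^{\zeta\cdot(z-z')}\,e^{\zeta\cdot(z'-x')},
\]
and each factor has modulus at most one for $s\in[-1,1]$. We have $|\zeta'|\le C\Lambda'$ on $|s|\le2$. So if $h_2\ge0$ and $|h|=O(l')$, the function $e^{\zeta(s)\cdot h}$ is bounded by a constant within distance $1/(C\Lambda'l')$ of $[-1,1]$. Its piecewise Chebyshev interpolant, with $k$ nodes on each of $O(\Lambda'l')$ equal panels, has error $O(2^{-k})$. Call these nodes the grid for side $l'$.

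For a subbox $\beta$ of the column box with upper left site $z_\beta$, and an input vector $u$, put
\[
f_\beta(s)=\sum_{x'\in\beta\cap X}u(x')e^{\zeta(s)\cdot(z_\beta-x')}.
\]
This is the sum over the children $\beta'$ of $e^{\zeta\cdot(z_\beta-z_{\beta'})}f_{\beta'}$, and the multipliers have modulus at most one. We compute each $f_\beta$ on its grid by interpolating from the grids of its children. A level with side $l'$ has $O(rl/l')$ nonempty boxes, so it costs $l\poly(\Lambda'+k)$ operations. Interpolation magnifies errors by at most $k$ per level. The final error is therefore at most $2^{-k}(Ck)^{1+\log_2l}\|u\|_1$.

This procedure is a product of sparse matrices that approximates the matrix of values $e^{\zeta(s)\cdot(z'-x')}$ on the grid for side $l$. The transpose of the analogous product handles the factor $e^{\zeta\cdot(x-z)}$. Between the two, we multiply by $a(s)e^{\zeta(s)\cdot(z-z')}$ and by the interpolatory quadrature weights. The quadrature error is at most $e^{C\Lambda'^3}2^{-k}$. Taking $k=\poly(\Lambda')$, summing the terms of Lemma \ref{waves}, and taking real parts proves the first claim. The side lengths of all nonempty blocks sum to $m\poly(\Lambda)$, which gives the second.
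\end{proof}

The next lemma is a stability bound for the method of Lin et al.\ (2011).

\begin{lemma}\label{recover}
Let $F$ be symmetric on $X$, with $\rank_\delta\le k$ on every block. Suppose that we can multiply by a matrix within $\delta$ of $F$, and let $0<\eps'<1/2$. With $O(k\log m)$ such products and $m\poly(\Lambda+k)$ further operations, we can find a compressed $\widetilde F$ of rank $k$ such that, with probability at least $1-\eps'$,
\[
\|\widetilde F-F\|\le\delta\,(mr/\eps')^{C\log m}.
\]
\end{lemma}

\begin{proof}
Proceed from coarse levels to fine, and write $\Gamma=(mr/\eps')^C$. Suppose that the blocks already found have total error $e$. Subtract them. Up to error $e+\delta$, we can now multiply by the part of $F$ on pairs of current boxes with close parents. Color the boxes by their indices modulo 19. A product with a vector supported on one color gives, separately, the product with each block whose column box has that color.

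Let $N$ be one block, and let $k'$ be the smaller of $k$ and its number of columns. Write $N_k=NVV'$, where $V$ has $k'$ orthonormal columns and $\|N-N_k\|\le\delta$. Draw a Gaussian matrix $G$ with $k'$ columns. The square Gaussian matrix $V'G$ satisfies $\Pr(\|(V'G)^{-1}\|>x)\le2.35\sqrt{k'}/x$ (Sankar et al., 2006). With probability at least $1-\eps'$, therefore, $\|G\|$ and $\|(V'G)^{-1}\|$ are at most $\Gamma$ for all blocks at all levels.

The computed product $Y$ is within $\Gamma(e+\delta)$ of $N_kG$, after increasing $C$. Let the orthonormal columns of $U$ span its range. The identity $N_k=N_kG(V'G)^{-1}V'$ gives
\[
\|(I-UU')N\|\le\delta+\Gamma^2(e+\delta).
\]
By symmetry of $F$, a second round of products gives $N'U$ within $\Gamma(e+\delta)$. This round is done once for each color and each of the $O(1)$ offsets between boxes. We store $U$ and the computed $N'U$ as the factors of $N$. Summing over the blocks, the new total error is at most $\Gamma^C(e+\delta)$. There are $O(\log m)$ levels.
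\end{proof}

\begin{lemma}\label{continuation}
Let $p\ge C\Lambda^2$ be an integer. Let $F(t)$ be a matrix on $X$ that is analytic for $\re t>0$, real symmetric for real $t$, and bounded by $\|F(t)\|\le\min(\chi,1/|t|)$. Assume the following for each real $t\in[e^{-2p},e^{2p}]$.
\begin{enumerate}
\item[(i)] Every block of $F(t)$ has $\rank_{16^{-p}}\le\poly(p)$.
\item[(ii)] Given a procedure for multiplying by $F(t)+\Delta$, where $\|\Delta\|\le1$, we can multiply by a matrix within $\chi\|\Delta\|^2+16^{-p}$ of $F(t)$, using $O(1)$ calls and $m\poly(p)$ further operations.
\end{enumerate}
Put $t_j=e^{j/(2p)}$. In $m\poly(p)$ operations we can find compressed matrices $\widetilde F_j$, $|j|\le4p^2$, such that with probability at least $1-\eps/2$ all of them satisfy $\|\widetilde F_j-F(t_j)\|\le4^{-p}$.
\end{lemma}

\begin{proof}
For $j>4p^2$, the matrix $\widetilde F_j=0$ has the required accuracy. We proceed by decreasing $j$. The function $F(e^u)$ is bounded by $\chi$ on $|\mathrm{Im}\,u|\le1$. By Cauchy's estimate, its $p$th difference with step $1/(2p)$ has norm at most $\chi\,p!\,(2p)^{-p}\le\chi2^{-p}$. Hence the extrapolation
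\[
\sum_{i=1}^p(-1)^{i-1}\binom pi\widetilde F_{j+i}
\]
is within $\chi2^{-p}+2^p4^{-p}\le2\chi2^{-p}$ of $F(t_j)$. Two applications of (ii) reduce the error to $26\chi^716^{-p}$. We then apply Lemma \ref{recover} with $\eps'=\eps/(18p^2)$. The resulting error is at most
\[
26\chi^716^{-p}\,(18mrp^2/\eps)^{C\log m}\le4^{-p},
\]
since $p\ge C\Lambda^2$. A union bound over the $8p^2+1$ steps completes the proof.
\end{proof}

\subsection{The likelihood}

\begin{proof}[Proof of Proposition \ref{identities}]
Block inversion gives
\[
\det\Sigma=\det K_{DD}\det Q_{MM},\qquad\Sigma^{-1}=Q_{OO}-Q_{OM}Q_{MM}^{-1}Q_{MO}.
\]
The rows of $Q$ indexed by $M_2$ agree with those of $A_{DD}$, so $R$ is a Schur complement of $Q_{MM}$. This proves (a) and (c). The integrand in (b) is minus the derivative of $\log\det K_t[D,D]+|D|\log(1+t)$, which tends to zero as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
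First let $\sigma=0$, and fix $p=\lceil C\Lambda^2\rceil$. Let $B^+$ be the set of sites of $D$ within $r$ of $B$. Both sets can be listed from the row endpoints in $m\poly(r)$ operations.

{\it Step 1: the edge corrections.} We apply Lemma \ref{continuation} to $F(t)=S_t[B,B]$. The norm bound follows from the definition of $S_t$. Condition (i) follows from Theorem \ref{screen} and \eqref{goodline}, applied to the model $(q+t)/(1+t)$.

For (ii), let $\widetilde Q=A_{DD}+tI-(S_t+\Delta)=Q_t-\Delta$, with $\Delta$ supported on $B\times B$. Then
\[
A_{DD}+tI-2\widetilde Q+\widetilde Q\,K_t[D,D]\,\widetilde Q=S_t+\Delta\,K_t[D,D]\,\Delta .
\]
The last term has norm at most $\chi\|\Delta\|^2$. The rows and columns of $\widetilde Q$ indexed by $B$ are supported on $B^+$. Hence the $B\times B$ block of the left side involves only $K_t[B^+,B^+]$. Lemma \ref{product}, with accuracy $e^{-Cp}$, gives (ii).

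We run this step with $3p$ in place of $p$. Since $\|S_t-S\|\le t\chi^2$, the smallest grid point gives a compressed approximation of $S$ with error at most $64^{-p}+\chi^2e^{-6p}$.

{\it Step 2: the missing values.} Write $A_2=A[M_2,M_2]$. By \eqref{gap}, the series
\[
A_2^{-1}=\sum_{j\ge0}(I-A_2)^j,\qquad\log\det A_2=-\sum_{j\ge1}j^{-1}\tr(I-A_2)^j
\]
reach accuracy $e^{-Cp}$ after $O(\gamma p)$ terms. The $j$th term has range $jr$. We can therefore apply $A_2^{-1}$ and compute $\log\det A_2$ in $m\poly(p)$ operations. Together with Step 1, this lets us multiply by a matrix within $16^{-p}(\chi+2)^{-2}$ of $R$.

The spectrum of $R$ lies in $[1/\chi,1]$. We apply Lemma \ref{continuation} on $X=M_1$ to
\[
F(t)=(I-R)(R+tI)^{-1}=(1+t)(R+tI)^{-1}-I,
\]
which obeys the required norm bound. The matrix $I+F(t)$ is the inverse of $N=(R+tI)/(1+t)$, and $\|N\|\le1$. The Newton step $V\mapsto2V-VNV$ turns an error $\Delta$ into $-\Delta N\Delta$. This gives (ii).

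For (i), note that $R$ is within $e^{-Cp}$ of $-S[M_1,M_1]$ plus a matrix of range $r'=O(r\gamma p)$, with $r'\ge r$. The radius of a model is only an upper bound, so Theorem \ref{screen} and \eqref{goodline} hold with $r'$ in place of $r$. Across the separating line that they provide, $S$ has numerical rank $\poly(p)$, and only $\poly(p)$ sites of $B$ lie within $r'$ of that line. Thus $R$ has numerical rank $\poly(p)$ across the line. The corresponding block of $(R+tI)^{-1}$ is that block of $R$ multiplied on each side by a matrix of norm at most $\chi$. This proves (i).

{\it Step 3: the determinants.} We use Proposition \ref{identities}(b) and the identity
\[
\log\det R=-\int_0^\infty\frac{\tr F(t)}{1+t}\,dt .
\]
After the substitution $t=e^u$, both integrands are analytic on $|\mathrm{Im}\,u|\le1$ and bounded there by $Cm^2\chi^3e^{-|\re u|}$. For large $|t|$, this uses $Q_t=tI+O(1)$ and $K_t^2=t^{-2}I+O(|t|^{-3})$.

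For a function that is analytic, decaying and uniformly integrable on this strip, the trapezoidal rule with step $\tau$ has error at most a constant times $e^{-2\pi/\tau}$ times its $L^1$ bound (Trefethen and Weideman, 2014, Theorem 5.1). The grids of Lemma \ref{continuation} therefore give both integrals with error $O(m^2\chi^3e^{-2p})$, including truncation.

At each node,
\[
\tr\big(Q_tK_t^2[D,D]\big)=\sum_{|h|\le r}\big(\eta(h)+t1_{h=0}\big)\,|D\cap(D+h)|\,K_t^2(h)-\tr\big(S_t[B,B]\,K_t^2[B,B]\big),
\]
where $K_t^2(h)$ is the entry of the operator $K_t^2$ at lag $h$. The counts come from the row endpoints, and the values $K_t^2(h)$ come from Lemma \ref{waves} by the quadrature and differencing used in Lemma \ref{product}.

In the last trace, replace $S_t$ by its compressed approximation. A block $UV'$ contributes $\tr(V'NU)$, where $N$ is the opposite block of $K_t^2$. By Lemma \ref{product}, these terms cost $m\poly(p)$ operations in total. Since $t\|K_t^2\|\le\chi$, the replacement changes the integrand in $u$ by at most $\chi|B|4^{-p}$. The trace of $F(t)$ is read from its compressed approximation, with error at most $m4^{-p}$. Proposition \ref{identities}(a) now gives $\log\det\Sigma$ within $\eps/2$.

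{\it Step 4: the quadratic form.} The vector $w=(Ay)_M-(Sy)_M$ involves only observations within $r$ of $\Z^2\setminus O$. We apply $Q_{MM}^{-1}$ by block elimination, using $A_2^{-1}$ and $R^{-1}$. The latter is within $4^{-p}+\chi^2e^{-2p}$ of $I+\widetilde F$ at the smallest grid point. All the matrices involved have norm at most $C\chi$. Proposition \ref{identities}(c) therefore gives the quadratic form within $\eps\|y\|^2/2$. Thus, for $\sigma=0$, the error in $L$ is at most $\eps(1+\|y\|^2)/4$. Each of Steps 1 and 2 fails with probability at most $\eps/2$.

{\it Step 5: the nugget.} The noisy field has spectral density $1/q_\sigma$, where $q_\sigma=q/(1+\sigma^2q)$. Put $\beta=\sigma^2/(1+\sigma^2)$ and $k=\rho/r$, so that $\beta^k\le\eps/(4n)$. The trigonometric polynomial
\[
\hat q=\frac q{1+\sigma^2}\sum_{j<k}\beta^j(1-q)^j=q_\sigma\big\{1-\beta^k(1-q)^k\big\}
\]
has radius $\rho$ and satisfies $(1-\beta^k)q_\sigma\le\hat q\le q_\sigma$. The same relative bounds hold for the two precision matrices on $O$. Replacing $q_\sigma$ by $\hat q$ thus changes the log determinant by at most $2n\beta^k$ and the quadratic form by at most $\beta^k\|y\|^2$. So $L$ changes by at most $\eps(1+\|y\|^2)/4$.

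Finally, $q/(1+\sigma^2)\le\hat q\le1$, and increasing the radius can only shrink $M_2$. The model $\hat q$ therefore satisfies \eqref{norm} and \eqref{gap} with $\chi$ and $\gamma$ multiplied by $1+\sigma^2$. Applying Steps 1--4 to it, and using $n\le m^2$, proves the theorem.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B\'elanger-Rioux, R. and Demanet, L. (2015). Compressed absorbing boundary conditions via matrix probing. {\it SIAM J. Numer. Anal.} 53.

Besag, J. and Kooperberg, C. (1995). On conditional and intrinsic autoregressions. {\it Biometrika} 82.

Bonnet-Ben Dhia, A.-S., Fliss, S. and Tonnoir, A. (2018). The halfspace matching method: a new method to solve scattering problems in infinite media. {\it J. Comput. Appl. Math.} 338.

Engquist, B. and Ying, L. (2011). Sweeping preconditioner for the Helmholtz equation: hierarchical matrix representation. {\it Comm. Pure Appl. Math.} 64.

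Geoga, C. J. (2024). Fast machine-precision spectral likelihoods for stationary time series. arXiv:2404.16583.

George, A. (1973). Nested dissection of a regular finite element mesh. {\it SIAM J. Numer. Anal.} 10.

Gillman, A. and Martinsson, P.-G. (2010). Fast and accurate numerical methods for solving elliptic difference equations defined on lattices. {\it J. Comput. Phys.} 229.

Guinness, J. and Ipsen, I. C. F. (2015). Efficient computation of Gaussian likelihoods for stationary Markov random field models. arXiv:1506.00138.

Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. {\it Biometrika} 69.

Hackbusch, W., Khoromskij, B. N. and Tyrtyshnikov, E. E. (2008). Approximate iterations for structured matrices. {\it Numer. Math.} 109.

Han, I., Malioutov, D. and Shin, J. (2015). Large-scale log-determinant computation through stochastic Chebyshev expansions. arXiv:1503.06394.

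Khristenko, U., Scarabosio, L., Swierczynski, P., Ullmann, E. and Wohlmuth, B. (2019). Analysis of boundary effects on PDE-based sampling of Whittle--Mat\'ern random fields. {\it SIAM/ASA J. Uncertain. Quantif.} 7.

Lin, L., Lu, J. and Ying, L. (2011). Fast construction of hierarchical matrix representation from matrix-vector multiplication. {\it J. Comput. Phys.} 230.

Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. {\it J. R. Stat. Soc. B} 73.

Martinsson, P.-G. and Rodin, G. J. (2009). Boundary algebraic equations for lattice problems. {\it Proc. R. Soc. A} 465.

Martinsson, P.-G. and Rokhlin, V. (2007). A fast direct solver for scattering problems involving elongated structures. {\it J. Comput. Phys.} 221.

Michielssen, E. and Boag, A. (1996). A multilevel matrix decomposition algorithm for analyzing scattering from large structures. {\it IEEE Trans. Antennas Propag.} 44.

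Pan, V. Y. (2001). {\it Structured Matrices and Polynomials}. Birkh\"auser.

Renegar, J. (1987). On the worst-case arithmetic complexity of approximating zeros of polynomials. {\it J. Complexity} 3.

Rue, H. and Held, L. (2005). {\it Gaussian Markov Random Fields: Theory and Applications}. Chapman \& Hall/CRC.

Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. {\it SIAM J. Matrix Anal. Appl.} 28.

Sch\"afer, F., Sullivan, T. J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. {\it Multiscale Model. Simul.} 19.

Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. {\it SIAM Rev.} 56.

\endgroup
\end{document}
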